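# A Short Correctness Proof for an Amended Translation of $\mathcal A_k$ into Epistemic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a corrected form of the theorem of Lobo, Mendez and Taylor that the action language $\mathcal A_k$ has a sound and complete translation into epistemic logic programs. As printed, the theorem is false: we prove its soundness half and refute its completeness half. The corrected theorem covers all consistent domain descriptions and all plans, including loops. It adds one rule schema to the translation and does not let a failed plan entail its goal. For non-deterministic domains, it also requires models to retain all possible results of an action and lets observations depend on the history. None of these amendments can simply be dropped.

## 1 Introduction

The action language $\mathcal A$ came with a translation into logic programs (Gelfond and Lifschitz 1993), and many of its extensions have followed that pattern. Lobo, Mendez and Taylor (2001), cited below as LMT, added sensing actions, non-deterministic actions, and plans with conditionals and loops. They translated the resulting language $\mathcal A_k$ into epistemic logic programs. Their main result, Theorem 7.3, says that a consistent domain entails a query exactly when its translation does. The proof builds the world views of finite-depth fragments of the program, one layer at a time, and then passes to a limit.

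This construction can be avoided. Once the modal literals are given truth values, the belief sets of the whole program can be read off from two Boolean equations for each fluent literal. Being a world view then amounts to one set equation for each occurrence of an action.

The set equation also exposes an error. Think of an agent that looks at a switch. The translation has a world view in which the agent learns that the switch is on, and one in which it learns that the switch is off. It also has one in which the agent learns nothing. So the printed theorem cannot be proved, and we have to amend it.

Our contributions are:

- A short proof of soundness and completeness for the translation with one added rule schema, under the amended entailment of Definition 3.2. It applies to every consistent domain and every plan (Theorem 5.2).
- A proof that, for finite consistent deterministic domains, this entailment is that of LMT with failed plans excluded (Proposition 3.4).
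- For the unamended definitions, a counterexample to completeness (Example 5.1) and a proof of soundness for consistent domains (Corollary 5.3).

Sections 2 and 3 describe domains and queries, and Section 4 recalls epistemic logic programs. Section 5 gives the translation and the theorem. Sections 6 and 7 discuss related and future work. Appendix A contains the whole proof of the theorem. Appendix B proves the two comparisons with the original semantics, which the theorem does not use.

## 2 $\mathcal A_k$: Domain Language

### 2.1 Syntax of $\mathcal A_k$

We are given a set of fluents and a set of actions, each action being sensing or non-sensing. We write $f$ for a fluent, $l$ for a fluent literal, $\bar l$ for its complement, and $\varphi$ for a possibly empty conjunction of literals. A *domain description* $D$ consists of expressions

$$\textbf{initially } l,\qquad a \textbf{ causes } l \textbf{ if } \varphi,\qquad a \textbf{ may affect } f \textbf{ if } \varphi,$$

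where $a$ is non-sensing, and *knowledge laws*

$$a \textbf{ causes to know } f \textbf{ if } \varphi,$$

where $a$ is sensing. It is *deterministic* if **may affect** does not occur in it.

If the knowledge laws for $a$ and $f$ have conditions $\varphi_1,\dots,\varphi_m$ with $m\ge1$, we say that $a$ *senses* $f$ and put $p^a_f=\varphi_1\vee\dots\vee\varphi_m$. We write just $p$ when $a$ and $f$ are clear.

### 2.2 Semantics of $\mathcal A_k$

A *state* $\sigma$ is a set of fluents, viewed as a truth assignment. A *situation* $\Sigma$ is a set of states, and $\Sigma\models\psi$ means that all its states satisfy $\psi$. A fluent $f$ is *unknown* in $\Sigma$ if $\Sigma\not\models f$ and $\Sigma\not\models\neg f$. The initial situation $\Sigma_0$ consists of the states that satisfy every literal declared **initially**.

Fix a non-sensing action $a$ and a state $\sigma$.

- A literal $l$ is *caused* if $D$ contains "$a$ **causes** $l$ **if** $\varphi$" with $\sigma\models\varphi$.
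- A fluent $f$ and its two literals are *affected* if $D$ contains "$a$ **may affect** $f$ **if** $\varphi$" with $\sigma\models\varphi$.

Let $Res(a,\sigma)$ be the set of states that satisfy all caused literals and agree with $\sigma$ on every fluent that is not affected and has no caused literal. A *0-model* selects one state from each set $Res(a,\sigma)$.

We call $D$ *consistent* if it has an initial state and a 0-model, that is, if $\Sigma_0$ and all the sets $Res(a,\sigma)$ are non-empty. LMT use this term for domains without defining it. All domains below are consistent.

**Definition 2.1.** Let $\Sigma\neq\emptyset$. The *outcomes* of an action $a$ in $\Sigma$ are as follows.

1. If $a$ is non-sensing, its only outcome is $\bigcup_{\sigma\in\Sigma}Res(a,\sigma)$.
2. If $a$ is sensing, choose one of the three *readings*
$$\neg p,\qquad p\wedge f,\qquad p\wedge\neg f$$
for each $f$ that is sensed by $a$ and unknown in $\Sigma$. The set of states of $\Sigma$ satisfying all chosen readings is an outcome, provided it is non-empty.

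The outcomes of a sensing action partition $\Sigma$. They are the consistent intersections of compatible situations in LMT's Definitions 2.3 and 2.7.

**Definition 2.2.** A *history* is $s_0$ or a term $res(a,s)$, where $s$ is a history. An *assignment* maps histories to situations. A *tree model* of $D$ is an assignment $T$ such that $T(s_0)=\Sigma_0$ and each $T(res(a,s))$ is an outcome of $a$ in $T(s)$.

LMT's models, which we call *transition models*, are instead functions $\Phi(a,\Sigma)$ with $\Phi(a,\emptyset)=\emptyset$. For $\Sigma\ne\emptyset$ and sensing $a$, the value is an outcome of $a$ in $\Sigma$. For non-sensing $a$, it is the image of $\Sigma$ under a single 0-model, which may depend on $\Sigma$. Such a function gives an assignment with non-empty values:

$$T_\Phi(s_0)=\Sigma_0,\qquad T_\Phi(res(a,s))=\Phi(a,T_\Phi(s)).$$

## 3 $\mathcal A_k$: Query Language

A *plan* is a finite list whose items are actions, conditionals "**if** $\varphi$ **then** $\alpha_1$ **else** $\alpha_2$", or loops "**while** $\varphi$ **do** $\alpha_1$", where $\alpha_1,\alpha_2$ are plans. An omitted **else** branch is $[\,]$. A *query* has the form "$F$ **after** $\beta$", where $F$ is a conjunction of literals and $\beta$ is a plan.

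### 3.1 Plan Evaluation and Query Entailment

**Definition 3.1.** Let $T$ be an assignment with non-empty values. The partial function $\gamma=\gamma_T$ returns the history at which a plan ends.

1. $\gamma([\,],s)=s$ and $\gamma([a|\alpha],s)=\gamma(\alpha,res(a,s))$.
2. $\gamma([\textbf{if }\varphi\textbf{ then }\alpha_1\textbf{ else }\alpha_2|\alpha],s)$ is $\gamma(\alpha,\gamma(\alpha_1,s))$ if $T(s)\models\varphi$, and is $\gamma(\alpha,\gamma(\alpha_2,s))$ if $T(s)\models\neg\varphi$.
3. $\gamma([\textbf{while }\varphi\textbf{ do }\alpha_1|\alpha],s)=\gamma(\alpha,u_n)$ if there are histories $u_0=s,\dots,u_n$ such that $T(u_n)\models\neg\varphi$ and, for all $i<n$, $T(u_i)\models\varphi$ and $u_{i+1}=\gamma(\alpha_1,u_i)$.

In all other cases $\gamma$ is undefined, and the plan *fails*.

**Definition 3.2.** $D\models F\textbf{ after }\beta$ if, for every tree model $T$, the history $t=\gamma_T(\beta,s_0)$ is defined and $T(t)\models F$.

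### 3.2 Comparison with the Original Entailment

LMT's evaluation function $\Gamma_\Phi$ has the same clauses, with situations for histories, $\Phi$ for $res$, and $\emptyset$ for failure. Their least fixed point for a loop is the limit of its finite unrollings, which is clause 3. Hence, by induction on plans,

$$\Gamma_\Phi(\beta,T_\Phi(s))=\begin{cases}T_\Phi(t)&\text{if }\gamma_{T_\Phi}(\beta,s)=t,\\ \emptyset&\text{if the plan fails.}\end{cases}\tag{1}$$

The printed entailment, which we write $D\models_o F\textbf{ after }\beta$, asks that $\Gamma_\Phi(\beta,\Sigma_0)\models F$ for every transition model $\Phi$. Definition 3.2 differs from it in three ways.

- **(E1)** A failed plan achieves nothing, although $\emptyset\models F$ holds vacuously. This agrees with LMT's informal discussion of undecided tests and termination.
- **(E2)** A non-deterministic action keeps all its possible results. LMT do this too when defining "1-specific models" in their appendix.
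- **(E3)** A sensing action may have a different outcome when the same situation recurs.

**Example 3.3.** Let $D_1$ be

$$\textbf{initially }\neg g,\qquad look\textbf{ causes to know }f,\qquad win\textbf{ causes }g.$$

Let $D_2$ add "**initially** $f$" and "$toss$ **may affect** $f$". None of the following plans achieves $g$ under Definition 3.2. Each does achieve $g$ if the corresponding amendment alone is dropped.

*(E1)* In $D_1$, the plan $[\textbf{if }f\textbf{ then }[\,]]$ fails, so it would achieve $g$ vacuously.

*(E2)* In $D_2$, the plan $[toss,\textbf{if }f\textbf{ then }[win]\textbf{ else }[win]]$ fails because $f$ is unknown after $toss$. With a single 0-model the situation would remain a singleton, and the plan would succeed.

*(E3)* In $D_2$, consider

$$\begin{aligned}[\,toss,look,\textbf{if }f\ &\textbf{then }[toss,look,\textbf{if }f\textbf{ then }[win]]\\ &\textbf{else }[toss,look,\textbf{if }\neg f\textbf{ then }[win]]\,].\end{aligned}$$

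This plan wins exactly when the two observations agree. Both are made in the situation $\{\emptyset,\{f\}\}$, so a function of the situation would force them to agree.

For finite deterministic domains, only (E1) matters.

**Proposition 3.4.** *Let $D$ be finite, consistent and deterministic. Then $D\models F\textbf{ after }\beta$ iff, for every transition model $\Phi$, the situation $\Gamma_\Phi(\beta,\Sigma_0)$ is non-empty and satisfies $F$.*

The proof is in Appendix B.

## 4 Epistemic Logic Programs

Like LMT, we use the semantics of Gelfond (1994). In the programs we need, the head of a rule is a disjunction of atoms. Its body is a list of expressions $x$, $\textbf{not }x$, $Kx$ and $\neg Kx$, where $x$ is an atom. A rule with variables stands for its ground instances.

Let $P$ be a program without $K$, and let $W$ be a set of atoms. To form $P^W$, delete each rule containing $\textbf{not }x$ with $x\in W$, and erase the remaining expressions $\textbf{not }x$. The set $W$ is a *belief set* of $P$ if it is a minimal model of $P^W$.

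A *reduct* of a program $\Pi$ is obtained by giving a truth value to each formula $Kx$, deleting the rules with a false modal literal, and erasing the remaining modal literals. A collection $\mathbf A$ of sets of atoms determines the reduct in which $Kx$ is true iff $x$ belongs to every member of $\mathbf A$. It is a *world view* if it equals the collection of all belief sets of that reduct. We write $\Pi\models x$ if $x$ belongs to every member of every world view.

## 5 Translation to Epistemic Logic Programs

We recall LMT's translation for general domains. We abbreviate $holds$ to $h$ and $res(a,S)$ to $S'$. The list of atoms $h(l,S)$ for the literals $l$ of $\varphi$ is written $h^*(\varphi,S)$.

The first argument of $h$ is a constant $c$. It is either the special constant $true$ or the name of a formula: a literal, a precondition $p^a_f$, a conjunction $\varphi$, or the negation of one of these. Negation is written with a bar.

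### 5.1 The Domain Independent Translation

For all fluents $f$, literals $l$, actions $a$ and constants $c\neq true$:

$$\begin{aligned}
&h(f,s_0)\ \ or\ \ h(\bar f,s_0)&&\text{(R1)}\\
&h(l,S')\leftarrow h(l,S),\ \textbf{not }ab(\bar l,a,S)&&\text{(R2)}\\
&h(true,S')\leftarrow h(true,S)&&\text{(R3)}\\
&h(c,S)\leftarrow h(true,S)&&\text{(R4)}
\end{aligned}$$

A belief set containing $h(true,s)$ is *suppressed* at $s$. It contains every atom $h(c,s)$, so it has no influence on $Kh(c,s)$.

### 5.2 The Domain Dependent Translation

The propositions "**initially** $l$", "$a$ **causes** $l$ **if** $\varphi$" and "$a$ **may affect** $f$ **if** $\varphi$" give (R5), (R6) and (R7) respectively. In (R7), $l$ ranges over $f$ and $\bar f$.

$$\begin{aligned}
&h(l,s_0)&&\text{(R5)}\\[4pt]
&h(l,S')\leftarrow h^*(\varphi,S)\\
&ab(l,a,S)\leftarrow h^*(\varphi,S),\ \textbf{not }h(true,S')&&\text{(R6)}\\[4pt]
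&h(l,S')\leftarrow h^*(\varphi,S),\ \textbf{not }h(\bar l,S')\\
&ab(l,a,S)\leftarrow h^*(\varphi,S),\ \textbf{not }h(\bar l,S'),\ \textbf{not }h(true,S)&&\text{(R7)}
\end{aligned}$$

Suppose $a$ senses $f$, with $p=\varphi_1\vee\dots\vee\varphi_m$. Let $U$ stand for the pair $\neg Kh(f,S),\ \neg Kh(\bar f,S)$. For $1\le i\le m$ and $l\in\{f,\bar f\}$ we have:

$$\begin{aligned}
&h(p,S)\leftarrow h^*(\varphi_i,S),\qquad h(\bar p,S)\leftarrow\textbf{not }h(p,S)&&\text{(R8)}\\
&h(true,S')\leftarrow U,\ \neg Kh(p,S'),\ h(p,S)&&\text{(R9)}\\
&h(true,S')\leftarrow U,\ Kh(p,S'),\ Kh(l,S'),\ h(\bar l,S)&&\text{(R10)}\\
&h(true,S')\leftarrow U,\ Kh(p,S'),\ Kh(l,S'),\ h(\bar p,S)&&\text{(R11)}
\end{aligned}$$

For "simple" domains, where always $m=1$, LMT also give a version with $p$ expanded into its literals. It suppresses under the same conditions, so everything below applies to it as well.

### 5.3 Query Translation

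LMT use $h(\varphi,S)$ and $h(\bar\varphi,S)$ for tests without listing rules for them. When $\varphi$ is not a single literal, we supply the evident ones:

$$h(\varphi,S)\leftarrow h^*(\varphi,S),\qquad h(\bar\varphi,S)\leftarrow h(\bar l,S)\quad(l\text{ in }\varphi).\qquad\text{(R12)}$$

Let $\Pi_D$ consist of (R1)–(R12). Write $find$ for $find\_situation$, $C$ for "**if** $\varphi$ **then** $\alpha_1$ **else** $\alpha_2$", and $L$ for "**while** $\varphi$ **do** $\alpha_1$". The query program $Q$ is:

$$\begin{aligned}
&holds\_after\_plan(F,\beta)\leftarrow find(\beta,s_0,S),\ h(F,S)\\
&find([\,],S,S)\\
&find([a|\alpha],S,S_2)\leftarrow find(\alpha,res(a,S),S_2)\\
&find([C|\alpha],S,S_2)\leftarrow Kh(\varphi,S),\ find(\alpha_1,S,S_1),\ find(\alpha,S_1,S_2)\\
&find([C|\alpha],S,S_2)\leftarrow Kh(\bar\varphi,S),\ find(\alpha_2,S,S_1),\ find(\alpha,S_1,S_2)\\
&find([L|\alpha],S,S_2)\leftarrow Kh(\bar\varphi,S),\ find(\alpha,S,S_2)\\
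&find([L|\alpha],S,S_2)\leftarrow Kh(\varphi,S),\ find(\alpha_1,S,S_1),\ find([L|\alpha],S_1,S_2)
\end{aligned}$$

LMT's separate rules for a conditional without **else** amount to the case $\alpha_2=[\,]$. Their Theorem 7.3 asserts that $D\models_o F\textbf{ after }\beta$ iff $\Pi_D\cup Q\models holds\_after\_plan(F,\beta)$.

**Example 5.1 (the printed theorem is false).** Take $D_1$ from Example 3.3 and

$$\beta=[\,look,\ \textbf{if }f\textbf{ then }[win]\textbf{ else }[win]\,].$$

The query "$g$ **after** $\beta$" is entailed under both $\models_o$ and $\models$.

However, $\Pi_{D_1}\cup Q$ has a world view with two belief sets, neither of which is ever suppressed. In one, $f$ holds at every history, and in the other, $\bar f$ does. Rule (R9) is inactive because $p$ is a tautology. Rules (R10) and (R11) are inactive because neither $f$ nor $\bar f$ is ever known. Formally, apply Lemma A.3 with $T(s)=\{\{g\},\{f,g\}\}$ if $win$ occurs in $s$, and $T(s)=\{\emptyset,\{f\}\}$ otherwise.

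In this world view neither rule for the conditional applies, so $holds\_after\_plan(g,\beta)$ is not derived. The light-bulb query of LMT's Example 7.2 fails in the same way.

To remove such world views, we add one rule for each action $a$ and each fluent $f$ that it senses:

$$h(true,S')\leftarrow U,\ Kh(p,S'),\ \neg Kh(f,S'),\ \neg Kh(\bar f,S').\qquad(\star)$$

Call the resulting program $\Pi_D^+$.

**Theorem 5.2.** *Let $D$ be a consistent domain description, $\beta$ a plan and $F$ a conjunction of literals. With entailment as in Definition 3.2,*

$$D\models F\textbf{ after }\beta\quad\text{iff}\quad\Pi_D^+\cup Q\models holds\_after\_plan(F,\beta).$$

*The implication from right to left also holds with $\Pi_D$ in place of $\Pi_D^+$.*

The proof is in Appendix A. Examples 3.3 and 5.1 show that the equivalence fails if any one of (E1), (E2), (E3) and $(\star)$ is dropped. The soundness half of the printed theorem needs none of them.

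**Corollary 5.3.** *If $D$ is consistent and $\Pi_D\cup Q\models holds\_after\_plan(F,\beta)$, then $D\models_o F\textbf{ after }\beta$.*

The proof is in Appendix B.

## 6 Relation to Other Work

The language and the translation are due to LMT. So are the ideas that a belief set follows the evolution of one state, that suppression hides it from $K$, and that a terminating plan reduces to a sequence of actions. Their appendix is the only earlier proof of the theorem that we know, and we know of no earlier report of Example 5.1. The gap is in their completeness corollary for a single action. Its case 2 treats the possibilities that $f$ or $\neg f$ becomes known, and omits the possibility that neither does.

LMT's argument is written out for simple domains. It checks satisfaction and minimality by cases, first for non-sensing and then for sensing actions. It then constructs world views of depth $n$, takes their limit, and treats plans. Appendix A handles general domains directly. It settles minimality once, by a ranking of atoms, and uses neither finite-depth programs nor a limit.

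The ranking argument is Fages' theorem (Fages 1994; Erdem and Lifschitz 2003). For disjunctive versions, see Ben-Eliyahu and Dechter (1994) and Lee and Lifschitz (2003). Its use for programs about actions is also established (Babovich, Erdem and Lifschitz 2000). What we use here is that it applies to every reduct of $\Pi_D$ and $\Pi_D^+$, since the circularity in the sensing rules passes only through $K$.

Watson (2000) and Cabalar, Fandinno and Fariñas del Cerro (2021) prove splitting theorems for epistemic programs. Neither directly separates the successive steps of $\Pi_D$. Watson treats programs without function symbols. Cabalar et al. require the upper part to refer to the lower part only through modal literals, which (R2) does not do. Our rule $(\star)$ plays the role of what they call a subjective constraint.

Son and Baral (2001) give another semantics for sensing, with correct translations into first-order logic. Tu, Son and Baral (2007) encode conditional planning in answer set programs under an approximate semantics. These results concern different translations.

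## 7 Future Work

The translation uses self-supporting knowledge to choose an observation: assuming that $f$ is known suppresses the belief sets in which $f$ is false. Several later semantics for epistemic programs were designed to limit self-support (see Cabalar et al. 2021). Our results concern only Gelfond's semantics, and it would be useful to know how the sensing rules should be written for the others.

## Appendix A: Proof of Theorem 5.2

Let $\Pi$ be either $\Pi_D$ or $\Pi_D^+$. The proof has three steps:

1. We describe the belief sets of an arbitrary reduct of $\Pi$.
2. We describe the world views by equations and compare them with tree models.
3. We check that $find$ computes $\gamma$.

### A.1 Belief Sets

A rule *supports* an atom $x$ in $W$ if its body is true in $W$ and $x$ is the only atom of its head that belongs to $W$.

**Lemma A.1 (Fages).** *Let $P$ be a program without $K$. Suppose its atoms have natural-number ranks such that, in each rule, the unnegated body atoms rank below the head atoms. Then $W$ is a belief set of $P$ iff $W$ satisfies $P$ and every atom of $W$ is supported.*

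**Proof.** The set $W$ satisfies $P$ iff it satisfies $P^W$. Assume it does. If $x\in W$ is unsupported, then $W\setminus\{x\}$ also satisfies $P^W$, so $W$ is not minimal. If all atoms of $W$ are supported and $V\subsetneq W$, take an atom of least rank in $W\setminus V$. Its supporting rule gives a rule of $P^W$ that $V$ violates. ∎

A state satisfies a constant if it satisfies the formula named by that constant; no state satisfies $true$. We introduce an extra value $\bot$, standing for suppression, which satisfies every constant.

Let $P$ be a reduct of $\Pi$, and let $t=res(a,s)$ with $a$ sensing. The instances of (R9)–(R11) and $(\star)$ for $t$ that remain in $P$ have head $h(true,t)$. Their bodies are empty or of the form $h(c,s)$. A state *survives at $t$* if none of these bodies is empty and the state satisfies none of these constants $c$.

A *run* of $P$ is a map $w$ from all histories to states or $\bot$ such that $w(s_0)\in\Sigma_0$ and, for every $t=res(a,s)$:

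- if $w(s)=\bot$, then $w(t)=\bot$;
- if $w(s)=\sigma$ and $a$ is sensing, then $w(t)=\sigma$ if $\sigma$ survives at $t$, and $w(t)=\bot$ otherwise;
- if $w(s)=\sigma$ and $a$ is non-sensing, then $w(t)\in Res(a,\sigma)$.

**Lemma A.2.** *The belief sets of $P$, restricted to $h$-atoms, are exactly the sets $\{h(c,s): w(s)\models c\}$ with $w$ a run of $P$.*

**Proof.** For a history $s$ with $n$ actions, give rank $4n$ to $h(true,s)$, rank $4n+1$ to the atoms $h(l,s)$, rank $4n+2$ to the other atoms $h(c,s)$, and rank $4n+3$ to the atoms $ab(l,a,s)$. Lemma A.1 applies, so we must find the supported models $W$ of $P$. Their $ab$-atoms are determined by their $h$-atoms. The conditions on the $h$-atoms at a history $t$ then involve only $t$ and its parent, and we solve them one history at a time.

If $h(true,t)\in W$, then (R4) forces and supports every other $h(c,t)$, which gives the value $\bot$. If $h(true,t)\notin W$ and the literals at $t$ describe a state, then (R8) and (R12) give exactly the other constants true in that state. So we need only consider $true$ and the literals.

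At $s_0$, no rule has head $h(true,s_0)$. Rules (R1) and (R5) require a literal of each fluent, and require the declared literals. A lone literal of a fluent is supported by (R1). Two complementary literals are supported only if both are declared, which consistency excludes. The possible values are therefore the members of $\Sigma_0$.

Now let $t=res(a,s)$. If the value at $s$ is $\bot$, then (R3) gives $\bot$ at $t$. Suppose the value at $s$ is a state $\sigma$.

If $a$ is sensing, then $h(true,t)\in W$ iff $\sigma$ does not survive at $t$. When $\sigma$ survives, (R2) copies it to $t$, since no rule has a head $ab(l,a,s)$.

If $a$ is non-sensing, then $h(true,t)$ has no support. Write $x_l$ for "$h(l,t)\in W$" and $b_l$ for "$ab(l,a,s)\in W$". By (R2), (R6) and (R7), the conditions are

$$b_l\iff l\text{ is caused}\ \vee\ (l\text{ is affected}\wedge\neg x_{\bar l}),$$
$$x_l\iff b_l\ \vee\ ((\sigma\models l)\wedge\neg b_{\bar l}).$$

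For each fluent $f$ there are three cases.

- *A literal $l$ of $f$ is caused.* By consistency, $\bar l$ is not. The unique solution has $b_l,x_l$ true and $b_{\bar l},x_{\bar l}$ false.
- *Neither literal is caused and $f$ is not affected.* Then $b_f$ and $b_{\bar f}$ are false, and $f$ keeps its value in $\sigma$.
- *Neither literal is caused and $f$ is affected.* The equations become $x_l\iff\neg x_{\bar l}\vee((\sigma\models l)\wedge x_l)$. For the literal false in $\sigma$, this says that exactly one of $x_f,x_{\bar f}$ holds. The equation for the other literal follows from that.

Thus the possible values at $t$ are exactly the members of $Res(a,\sigma)$. ∎

In a reduct, the rules of $Q$ contain no negation or disjunction, and their head predicates do not occur in $\Pi$. Adding such rules to a program just closes each belief set under them. This is the simplest case of splitting (Lifschitz and Turner 1994). Lemma A.2 therefore holds for reducts of $\Pi\cup Q$ as well.

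### A.2 World Views

For an assignment $T$, let $P_T$ be the reduct of $\Pi\cup Q$ in which $Kh(c,s)$ is true iff $T(s)\models c$. Let $\mathbf B(T)$ be its collection of belief sets.

Let $a$ be sensing, $t=res(a,s)$, $\Sigma=T(s)$ and $\Sigma'=T(t)$. A state survives at $t$ in $P_T$ iff, for each $f$ sensed by $a$ and unknown in $\Sigma$, it meets the demand in every applicable row of this table.

| Condition on $\Sigma'$ | Demand on the state | Rules |
|---|---|---|
| $\Sigma'\not\models p$ | $\neg p$ | (R9) |
| $\Sigma'\models p\wedge f$ | $p\wedge f$ | (R10), (R11) |
| $\Sigma'\models p\wedge\neg f$ | $p\wedge\neg f$ | (R10), (R11) |
| $\Sigma'\models p$ and $f$ is unknown in $\Sigma'$ | none in $\Pi_D$; unsatisfiable in $\Pi_D^+$ | $(\star)$ |

Denote the set of these states by $Surv_a(\Sigma,\Sigma')$. Call $T$ a *solution* if $T(s_0)=\Sigma_0$ and, for every $t=res(a,s)$,

$$T(t)=\begin{cases}\bigcup_{\sigma\in T(s)}Res(a,\sigma)&\text{if $a$ is non-sensing,}\\[2pt] T(s)\cap Surv_a(T(s),T(t))&\text{if $a$ is sensing.}\end{cases}\tag{2}$$

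**Lemma A.3.** *The world views of $\Pi\cup Q$ are exactly the collections $\mathbf B(T)$ with $T$ a solution. For a solution $T$, the situation $T(s)$ is the set of values other than $\bot$ taken at $s$ by the runs of $P_T$.*

**Proof.** For any assignment $T$, let $V(s)$ be that set of values. By consistency, every value has a permitted successor under every action. So every permitted sequence of values along a path from $s_0$ extends to a run. It follows that $V(s_0)=\Sigma_0$, and that for $t=res(a,s)$ the set $V(t)$ is

$$\bigcup_{\sigma\in V(s)}Res(a,\sigma)\qquad\text{or}\qquad V(s)\cap Surv_a(T(s),T(t)),$$

according as $a$ is non-sensing or sensing. By induction on histories, $V=T$ iff $T$ is a solution.

Since $\bot$ satisfies every constant, Lemma A.2 shows that $h(c,s)$ belongs to all members of $\mathbf B(T)$ iff $V(s)\models c$. If $T$ is a solution, the reduct determined by $\mathbf B(T)$ is therefore $P_T$, and $\mathbf B(T)$ is a world view.

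Conversely, let $\mathbf A$ be a world view and $P$ its reduct. Let $T(s)$ be the set of values other than $\bot$ taken at $s$ by the runs of $P$. By Lemma A.2, $h(c,s)$ belongs to all members of $\mathbf A$ iff $T(s)\models c$. Hence $P=P_T$, so $\mathbf A=\mathbf B(T)$ and $V=T$. ∎

**Lemma A.4.** *Every tree model is a solution, for either program. For every solution $T$ for $\Pi_D^+$, there is a tree model $T^*$ with $T(s)\subseteq T^*(s)$ for all $s$.*

**Proof.** For non-sensing actions, (2) agrees with Definition 2.1. Let $a$ be sensing and $\Sigma'\ne\emptyset$. Then exactly one row of the table applies for each relevant $f$.

If $\Sigma'$ is an outcome of $a$ in $\Sigma$, it satisfies the reading chosen for $f$, so the applicable row demands that same reading. Hence $\Sigma'=\Sigma\cap Surv_a(\Sigma,\Sigma')$, which proves the first claim.

Conversely, suppose this equation holds for $\Pi_D^+$. The last row cannot apply, since $\Sigma'\neq\emptyset$. So $\Sigma'$ consists of the states of $\Sigma$ that satisfy one given reading for each relevant $f$, and it is an outcome.

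Thus, in a solution for $\Pi_D^+$, if $T(res(a,s))$ is non-empty, then $T(s)$ is non-empty and $T(res(a,s))$ is an outcome of $a$ in it. Define $T^*$ by recursion on histories. Keep every non-empty value of $T$, and replace an empty value at $res(a,s)$ by any outcome of $a$ in $T^*(s)$. ∎

### A.3 Plans

The rules for $find$ in $P_T$ mention no other predicate. All members of $\mathbf B(T)$ therefore contain the same $find$-atoms, namely those derivable by these rules.

**Lemma A.5.** *If $T$ is a tree model, then $find(\beta,s,t)$ is derivable in $P_T$ iff $\gamma_T(\beta,s)=t$.*

**Proof.** Read $find(\beta,s,t)$ as the statement $\gamma_T(\beta,s)=t$. By Definition 3.1, each rule for $find$ in $P_T$ becomes a true implication; the two loop rules are the cases $n=0$ and $n>0$ of clause 3. So every derivable atom is true.

For the converse, use induction on the size of $\beta$. In clauses 1 and 2, apply the matching rule to the atoms given by the induction hypothesis. In clause 3, the hypothesis gives $find(\alpha,u_n,t)$ and all $find(\alpha_1,u_i,u_{i+1})$. Apply the first loop rule at $u_n$, and then the second at $u_{n-1},\dots,u_0$. ∎

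**Proof of Theorem 5.2.** Suppose $\Pi\cup Q\models holds\_after\_plan(F,\beta)$, for either program, and let $T$ be a tree model. By Lemmas A.3 and A.4, $\mathbf B(T)$ is a world view. It is non-empty because runs exist. Each of its members contains $find(\beta,s_0,t)$ and $h(F,t)$ for some $t$. By Lemma A.5, this $t$ is always $\gamma_T(\beta,s_0)$. So every run satisfies $F$ at $t$, and $T(t)\models F$ by Lemma A.3.

Conversely, suppose $D\models F\textbf{ after }\beta$. A world view of $\Pi_D^+\cup Q$ has the form $\mathbf B(T)$ for a solution $T$. Take $T^*$ from Lemma A.4. Then $t=\gamma_{T^*}(\beta,s_0)$ is defined, $T^*(t)\models F$, and $find(\beta,s_0,t)$ is derivable in $P_{T^*}$.

Whatever is true in $T^*(s)$ is true in its subset $T(s)$, and $K$ occurs only unnegated in $Q$. The same derivation is therefore available in $P_T$. Every run of $P_T$ has its value at $t$ in $T(t)\cup\{\bot\}$, and so satisfies $F$ there. Hence every member of $\mathbf B(T)$ contains $holds\_after\_plan(F,\beta)$. ∎

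## Appendix B: Transition Models

Both proofs use the following fact. The evaluation of a plan from $s_0$, whether it succeeds or fails, inspects an assignment only along one finite or infinite path of histories.

**Proof of Proposition 3.4.** Since $D$ is deterministic, each $Res(a,\sigma)$ is a singleton. The transition models are then exactly the functions that choose an outcome for each pair $(a,\Sigma)$ with $\Sigma\ne\emptyset$. Each $T_\Phi$ is thus a tree model, and (1) gives the implication from left to right.

For the converse, it suffices by (1) to show that any tree model $T$ agrees with some $T_\Phi$ along any given path. Define the *weight* of a situation as the number of distinct restrictions of its states to the finitely many fluents in $D$. A non-sensing action cannot increase the weight, since the restriction of its result depends only on the restriction of the state. The outcomes of a sensing action partition the situation and keep states with equal restrictions together.

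So the weight never increases along the path, and it drops whenever the action taken has more than one outcome. A pair $(a,T(s))$ that occurs at two steps of the path therefore has only one outcome. The choices made along the path thus define a partial function of $(a,\Sigma)$. Extend it to $\Phi$ by arbitrary outcomes. ∎

**Proof of Corollary 5.3.** By Theorem 5.2, $D\models F\textbf{ after }\beta$. Let $\Phi$ be a transition model and let $\sigma\in\Gamma_\Phi(\beta,\Sigma_0)$. We must show that $\sigma\models F$. By (1), $t=\gamma_{T_\Phi}(\beta,s_0)$ is defined and $\sigma\in T_\Phi(t)$.

Trace $\sigma$ backwards along the path from $s_0$ to $t$. This gives states $\sigma_s\in T_\Phi(s)$, with $\sigma_t=\sigma$, which are unchanged at sensing steps and related by $Res$ at the other steps. Choose a tree model $T$ that takes, at each sensing step of this path, the outcome containing $\sigma_s$. Then $\sigma_s\in T(s)\cap T_\Phi(s)$ all along the path, so no test there is true in one assignment and false in the other.

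The evaluation of $\beta$ is defined in both assignments, so each decides every test it meets. The two evaluations therefore take the same steps, and $\gamma_T(\beta,s_0)=t$. Since $\sigma\in T(t)$ and $T(t)\models F$, we have $\sigma\models F$. ∎
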